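# ADAPTIVE ESTIMATION IN LOCATION REGRESSION WITH DEPENDENT CENSORING AND DEPENDENT COMPETING RISKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe the smallest of a censoring time and $k$ latent times $Y_j=r_j(X)+\varepsilon_j$, together with its label. The errors and the censoring time are jointly independent of $X$, but their copula is unknown and is not modelled. We assume bounded densities for the errors and for the pairwise differences of the latent times, a rank condition on the observed sub-distributions, bounded Lipschitz regression functions, and a design density bounded above and below. For every $k$, we estimate the untruncated functions $r_1,\dots,r_k$, up to additive constants, with an oracle inequality of the same order as for complete data and a remainder $O(1/n)$. Adaptive minimax rates follow for anisotropic and additive classes of smoothness at least one, as well as the parametric rate for linear models. The estimator rests on tests between convex sets and is not computationally practical. The Lipschitz condition cannot simply be removed. For one lifetime and one covariate, the complete-data rate over $\mathcal B^\alpha_{2,\infty}$ is unattainable in general when $\alpha<(\sqrt7-1)/2$, while an explicit quotient estimator attains it when $(1+\sqrt{33})/8\le\alpha<1$.

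AMS Classification: 62G08; 62N01; 62C20.

Keywords and phrases. Accelerated failure time. Competing risks. Dependent censoring. Minimax rate. Model selection.

## 1. Introduction

Regression methods for censored lifetimes usually suppose that leaving the study carries no information about the remaining lifetime. In this setting, Brunel and Comte [4] proposed a quotient estimator and a direct estimator, and obtained risk bounds of the form
$$C\inf_m\Big(\text{squared distance to the model }S_m+\frac{\dim S_m}{n}\Big)\tag{1.1}$$
up to a negligible remainder. Their censoring time is independent of both the covariate and the lifetime. Their target is the regression function of the lifetime truncated at a horizon $T$, and they point out that the untruncated function is the one of real interest.

Independence between lifetime and censoring fails as soon as an unobserved frailty acts on both, and it cannot be checked without further structure (Tsiatis [16]). A common remedy is to specify the copula (Zheng and Klein [20]) or to restrict it to a given family (Czado and Van Keilegom [5], Deresa and Van Keilegom [6], Tedesco [15]). Without a copula model, Khan and Tamer [11] estimate a linear median regression under a support condition, and Shih *et al.* [14] identify ratios of covariate effects under an exclusion restriction. Heckman and Honoré [9] showed that covariates can identify dependent competing risks, and Fermanian [7] studied kernel estimators in their model.

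The closest earlier work is that of Lee and Lewbel [12]. They proved that the regression functions of the nonparametric accelerated failure time model for competing risks are identified under a rank condition, and proposed sieve estimation. The identification comes from differentiating an observable conditional mean, a device used by Lewbel and Linton [13] for censoring at a fixed point. We use the same identity. We know of no published minimax rate or oracle inequality for this model.

Our main result is that (1.1) holds there, for any number of risks. The unknown joint law of the errors and the censoring time costs a constant factor and a term $O(1/n)$, although it is a multivariate distribution which need not have a density. The precise conditions are $(\mathcal A_1)$–$(\mathcal A_3)$ below. Compared with [4], we allow dependence and remove the truncation from the target. In exchange, we assume a location model with Lipschitz regression functions, and we estimate these up to additive constants. On the logarithmic time scale, this amounts to estimating all the acceleration factors $\exp(r_j(x)-r_j(x'))$.

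Three facts are combined. First, for a fixed candidate regression function, the possible laws of the observations form a convex set, so that two candidates can be compared by one linear statistic. Second, the distance between two such sets, suitably localized, dominates the distance between the candidates, with no loss of derivative. Third, this domination survives the passage to the empirical norm at the price $O(1/n)$.

We also show that dependence has a real cost for irregular functions. Over the Besov scale of [4], in dimension one, the complete-data rate is lost for $\alpha\le0.822$ and is attainable for $0.844\le\alpha<1$. We do not determine the exact threshold.

Section 2 describes the model and its basic properties. Two estimators are defined in Section 3. The direct estimator is studied in Section 4, and the quotient estimator, together with irregular regression functions, in Section 5. The proofs are in Section 6.

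## 2. Preliminaries on the model

### 2.1. Location regression with dependent risks

Let $X$ take its values in $[0,1]^d$, let $k\ge1$, and set
$$Y_0=\varepsilon_0,\qquad Y_j=r_j(X)+\varepsilon_j\quad(1\le j\le k),\qquad Z=\min_{0\le j\le k}Y_j,\qquad \delta=\arg\min_{0\le j\le k}Y_j .$$
We observe $n$ independent copies $(X_i,Z_i,\delta_i)$ of $(X,Z,\delta)$. The variable $Y_0$ is a censoring time on which the covariate has no effect, and it may include the end of the study. A cause of dropout which is affected by the covariate is counted among $Y_1,\dots,Y_k$.

Fix a window $[T_0,T]$. Let $\nu$ be the average of the uniform law on $[T_0,T]$ and the Dirac mass at $T_0$. We write $r=(r_1,\dots,r_k)$ and consider the following assumptions.

$(\mathcal A_1)$ The vector $(\varepsilon_0,\dots,\varepsilon_k)$ is independent of $X$. Its law $K$ belongs to the set $\mathcal K$ of laws under which $\varepsilon_j$ and $\varepsilon_j-\varepsilon_l$ have densities bounded by $L$, for $0\le l<j\le k$.

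$(\mathcal A_2)$ There is $c_0>0$ such that, for all $x$ and all $u\in\mathbb R^k$,
$$\int\Big(\sum_{j=1}^ku_j\,\mathbb P(T_0<Z\le z,\ \delta=j\mid X=x)\Big)^2d\nu(z)\ge c_0^2|u|^2 .$$

$(\mathcal A_3)$ The density $f$ of $X$ satisfies $0<f_0\le f\le f_1$. The function $r$ takes its values in $[-R,R]^k$ and is $\Lambda$-Lipschitz.

No moment is required. Singular copulas are allowed, for instance $\varepsilon_0=2\varepsilon_1$. Since $(r_j,\varepsilon_j)$ can be replaced by $(r_j+u_j,\varepsilon_j-u_j)$, we measure the error by
$$\|t\|_\circ=\inf_{u\in\mathbb R^k}\|t-u\|,\qquad\text{where }\|t\|^2=\mathbb E|t(X)|^2 .$$
The empirical norm is $\|t\|_n^2=n^{-1}\sum_i|t(X_i)|^2$, with scalar product $\langle\cdot,\cdot\rangle_n$. The same notation is used for Hilbert-valued functions. Unless otherwise stated, $C$ and $c$ denote positive constants depending only on $k,L,R,T_0,T,c_0,f_0,f_1,\Lambda$. In particular they do not depend on $d$.

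### 2.2. The rank condition

Assumption $(\mathcal A_2)$ concerns observable quantities, and is a quantitative condition of the type introduced in [12]. For $k=1$, it only says that $\mathbb P(T_0<Z\le T,\delta=1\mid X=x)$ is bounded away from zero. For $k=2$, it says that the two sub-distributions are uniformly non-proportional on the window.

It cannot be omitted, as the classical Gumbel example shows. Take $k=2$, $Y_0=T$ and
$$\mathbb P(\varepsilon_1>y_1,\varepsilon_2>y_2)=\exp\{-(e^{y_1/\tau}+e^{y_2/\tau})^\tau\},\qquad 1/2\le\tau\le1 .$$
The law of the observations depends only on $(r_1-r_2)/\tau$ and $(e^{-r_1/\tau}+e^{-r_2/\tau})^\tau$. The scale of $r_1-r_2$ is therefore not identified.

### 2.3. The sub-distribution functions

For $K\in\mathcal K$ and $\theta\in\mathbb R^k$, with the convention $\theta_0=0$, let
$$F_j(z,\theta)=K\big(\varepsilon_j\le z-\theta_j,\ \ \varepsilon_j-\varepsilon_l\le\theta_l-\theta_j\ \text{ for all }l\ne j\big),\qquad0\le j\le k.\tag{2.1}$$
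We regard $P_K(\theta)=(F_j(\cdot,\theta))_{0\le j\le k}$ as an element of $\mathbb H=\mathbb L^2(\nu)^{k+1}$. The variables
$$W_i=\big(z\mapsto\mathbf 1_{\{Z_i\le z,\ \delta_i=j\}}\big)_{0\le j\le k}\in\mathbb H$$
satisfy $|W_i|\le1$ and $\mathbb E(W_i\mid X_i)=P_K(r(X_i))$. The set $\mathcal K$ is convex and $K\mapsto P_K$ is affine.

Define $A_K(\theta)\in\mathbb L^2(\nu)$ and the linear map $J_K(\theta):\mathbb R^k\to\mathbb L^2(\nu)$ by
$$A_K(\theta)(z)=-\int_{T_0}^z\sum_{j=0}^kF_j(y,\theta)\,dy,\qquad J_K(\theta)u=\sum_{j=1}^ku_j\big(F_j(\cdot,\theta)-F_j(T_0,\theta)\big).$$
Both are images of $P_K(\theta)$ under fixed bounded linear maps. Precisely,
$$|A_K(\theta)-A_{K'}(\theta')|\le C|P_K(\theta)-P_{K'}(\theta')|,\qquad|J_K(\theta)-J_{K'}(\theta')|_{\rm op}\le3|P_K(\theta)-P_{K'}(\theta')| .\tag{2.2}$$
We write $J\succeq c$ when $|Ju|\ge c|u|$ for all $u$. Thus $(\mathcal A_2)$ reads $J_K(r(x))\succeq c_0$.

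**Lemma 2.1.** *For $K\in\mathcal K$ and $\theta,\theta'\in\mathbb R^k$:*

*(i) $|P_K(\theta')-P_K(\theta)|\le C|\theta'-\theta|$;*

*(ii) $|A_K(\theta')-A_K(\theta)-J_K(\theta)(\theta'-\theta)|\le C|\theta'-\theta|^2$;*

*(iii) if $J_K(\theta)\succeq c_0/4$, then $|\theta'-\theta|\wedge1\le C|P_K(\theta')-P_K(\theta)|$.*

Let $\Theta=[-3R,3R]^k$, and equip $\mathcal K$ with the pseudo-distance $\sup_{\theta\in\Theta}|P_K(\theta)-P_{K'}(\theta)|$.

**Lemma 2.2.** *There is $p<2$, depending only on $k$, such that $\mathcal K$ can be covered by $\exp(C\eta^{-p})$ balls of radius $\eta$, for all $0<\eta\le1$.*

Sharper entropy bounds for distribution functions are known in $\mathbb L^2$ (Blei *et al.* [3]). We need uniformity in $\theta$, and we give a direct proof.

## 3. Two methods of estimation

### 3.1. The quotient method

Let $k=d=1$, and put $U=(Z\vee T_0)\wedge T$ and $V=\mathbf 1_{\{\delta=1,\ T_0<Z\le T\}}$. With $H(\theta)=T+A_K(\theta)(T)$, the proof of Lemma 2.1 gives
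$$\mathbb E(U\mid X)=H(r(X)),\qquad\mathbb E(V\mid X)=H'(r(X)),\tag{3.1}$$
where $H'$ is Lipschitz. To first order, an increment of $r$ is therefore an increment of the first regression function divided by the second one, as in [13].

Cut $[0,1]$ into $M$ equal cells $Q_1,\dots,Q_M$, and split the sample into two halves. Let $\hat m_i$ be the mean of the $U$'s of the first half in $Q_i$, with $\hat m_i=T_0$ if there are none. Let $n_i$ be the number of points of the second half in $Q_i$, let $N_i$ be the sum of their $V$'s, and set $\hat s_i=(n_i+1)/(N_i+1)$. Consider the step function equal on $Q_j$ to
$$\hat R_j=\sum_{i<j}\hat s_i\,(\hat m_{i+1}-\hat m_i).$$
The quotient estimator $\tilde r$ is its orthogonal projection onto the histograms with $D$ equal bins, where $D$ divides $M$.

### 3.2. The separation contrast

Now let $k$ and $d$ be arbitrary. Let $\mathcal T$ be a countable family of measurable functions from $[0,1]^d$ to $[-R,R]^k$, with weights $\Delta(t)\ge0$.

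For $q=1,2,\dots$, choose a minimal cover of $\mathcal K$ by balls of radius $1/q$. List all these balls, by increasing $q$, as $\mathcal K_1,\mathcal K_2,\dots$. They are convex. For each pair $\gamma=(t,\ell)$, put
$$\Delta(\gamma)=\Delta(t)+\ell,\qquad \mathrm{pen}(\gamma)=2\sqrt{\Delta(\gamma)/n},$$
and let $\mathcal C_\gamma$ be the closure in $(\mathbb H^n,\|\cdot\|_n)$ of
$$\big\{(P_{K'}(t(X_i)))_{i\le n}:\ K'\in\mathcal K_\ell\big\}.$$
This set is convex and compact.

Given $\gamma$ and $\gamma'$, let $v$ be the element of smallest norm of $\mathcal C_{\gamma'}-\mathcal C_\gamma$. Set $\mathrm{sep}(\gamma,\gamma')=\|v\|_n$ and $e_{\gamma,\gamma'}=v/\|v\|_n$, with $e_{\gamma,\gamma'}=0$ if $v=0$. With $W=(W_i)_{i\le n}$, define
$$\Gamma(\gamma,\gamma')=\langle W,e_{\gamma,\gamma'}\rangle_n-\max_{g\in\mathcal C_\gamma}\langle g,e_{\gamma,\gamma'}\rangle_n-\tfrac14\mathrm{sep}(\gamma,\gamma').$$
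The projection theorem gives $\min_{\mathcal C_{\gamma'}}\langle\cdot,e_{\gamma,\gamma'}\rangle_n-\max_{\mathcal C_\gamma}\langle\cdot,e_{\gamma,\gamma'}\rangle_n=\mathrm{sep}(\gamma,\gamma')$. Hence
$$\Gamma(\gamma,\gamma')+\Gamma(\gamma',\gamma)=\tfrac12\mathrm{sep}(\gamma,\gamma').\tag{3.2}$$
The contrast is
$$\mathrm{crit}(\gamma)=\sup_{\gamma'}\big[\Gamma(\gamma,\gamma')-\mathrm{pen}(\gamma')\big]+2\,\mathrm{pen}(\gamma).$$
Let $\hat\gamma=(\hat r,\hat\ell)$ be the first pair, in a fixed enumeration, for which $\mathrm{crit}(\hat\gamma)\le\inf\mathrm{crit}+n^{-1/2}$. The direct estimator is $\hat r$. Apart from $(\mathcal T,\Delta)$, it uses only $L$, $R$ and the window.

Estimation by pairwise tests on nets goes back to Le Cam and Birgé, see [2]. For tests between convex hypotheses, see Goldenshluger *et al.* [8]. As usual with such methods, the search over $\mathcal T$ is too large to be practical.

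## 4. Study of the direct estimator

### 4.1. The oracle inequality

**Theorem 4.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. There are constants $a>0$ and $C$ such that, for all $n$ and all $(\mathcal T,\Delta)$,*
$$\mathbb E\|\hat r-r\|_\circ^2\le C\inf_{t\in\mathcal T}\Big(\|t-r\|_\circ^2+\frac{\Delta(t)}n\Big)+C\,\frac{1+\ln_+\Sigma}{n},\qquad\Sigma=\sum_{t\in\mathcal T}e^{-\Delta(t)-an\|t-r\|_\circ^2}.$$

If $\sum_te^{-\Delta(t)}\le1$, the last term is $C/n$ and no constant has to be calibrated. Suppose for instance that $r$ belongs to a class having an $\eta$-net of cardinality at most $e^{n\eta^2}$. Taking this net with uniform weights gives a risk $O(\eta^2+1/n)$. This is the usual entropy bound for complete data, and the entropy of $\mathcal K$ does not appear in it.

### 4.2. Model selection and resulting rates

Let $(S_m)$ be any countable collection of linear subspaces of $\mathbb L^2([0,1]^d;\mathbb R^k)$, with finite dimensions $D_m\ge1$ and weights $x_m$ such that $\sum_me^{-x_m}\le1$. Let $\|\cdot\|_*$ be the analogue of $\|\cdot\|_\circ$ for Lebesgue measure.

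For each $m$ and each integer $q\ge D_m$, put $\eta=\sqrt{q/n}$ and choose a maximal $\eta$-separated subset of $S_m$ for $\|\cdot\|_*$. Whenever one of its points is within $2\eta$ of some function with values in $[-R,R]^k$, put one such function in $\mathcal T$, with the weight $\kappa q+x_m$.

**Theorem 4.2.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$. There is $\kappa_0$, depending only on the constants of these assumptions, such that for $\kappa\ge\kappa_0$,*
$$\mathbb E\|\hat r-r\|_\circ^2\le C\kappa\,\inf_m\Big(\inf_{s\in S_m}\|r-s\|_*^2+\frac{D_m+x_m}{n}\Big).$$

The spaces need not be nested. There is no condition on their bases or on their largest dimension.

**Proposition 4.1.** *Assume $(\mathcal A_1)$–$(\mathcal A_3)$ and fix $\kappa\ge\kappa_0$. For a suitable collection of models, one estimator achieves all the following bounds on $\mathbb E\|\hat r-r\|_\circ^2$, without knowing which case holds or its parameters.*

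*a) $O(n^{-2\bar\alpha/(2\bar\alpha+d)})$, if the $r_j$ belong to a ball of the anisotropic space $\mathcal B^{(\alpha_1,\dots,\alpha_d)}_{2,\infty}$, where $\bar\alpha$ is the harmonic mean of the $\alpha_i$.*

*b) $O(n^{-2\alpha/(2\alpha+1)})$, if the $r_j$ are additive, with components in a ball of $\mathcal B^\alpha_{2,\infty}([0,1])$.*

*c) $O(s\ln(ed/s)/n)$, uniformly in $1\le s\le d$, if $r$ is an affine function of $s$ coordinates of $X$.*

*If $L\ge1$, $c_0$ is small enough and all smoothness indices are at least one, the rates a) and b) are minimax. So is the rate $1/n$ in c) for fixed $d$.*

## 5. Study of the quotient method and of irregular regression functions

In this section $k=d=1$ and $0<\alpha<1$. Let $\mathcal P_\alpha$ be the set of models satisfying $(\mathcal A_1)$–$(\mathcal A_3)$, with the Lipschitz condition replaced by
$$\int_0^{1-h}|r(x+h)-r(x)|^2dx\le B^2h^{2\alpha},\qquad0<h<1.\tag{5.1}$$
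This is a ball of $\mathcal B^\alpha_{2,\infty}$. For $\alpha>1/2$ we take the continuous version of $r$. Constants may now depend on $\alpha$ and $B$.

**Proposition 5.1.** *Let $1/2<\alpha<1$, $M\asymp n^{2/(4\alpha+1)}$ and $D\asymp n^{1/(2\alpha+1)}$. Then*
$$\sup_{\mathcal P_\alpha}\mathbb E\|\tilde r-r\|_\circ^2\le C\Big(n^{-\frac{2\alpha}{2\alpha+1}}+n^{-\frac{4(2\alpha-1)}{4\alpha+1}}\Big).$$

The first term dominates when $\alpha\ge(1+\sqrt{33})/8\approx0.8431$. For smaller $\alpha$, some additional term becomes unavoidable.

**Theorem 5.1.** *Let $L\ge1$ and $R\ge2$, let $B$ be large enough and $c_0$ small enough. For $n$ large,*
$$\inf_{\check r}\sup_{\mathcal P_\alpha}\mathbb E\|\check r-r\|_\circ^2\ge\begin{cases}c&\text{if }0<\alpha\le1/2,\\ c\,n^{-\frac{3(2\alpha-1)}{5\alpha-1}}&\text{if }1/2<\alpha<7/8,\end{cases}$$
*where the infimum is over all estimators.*

This is larger than $n^{-2\alpha/(2\alpha+1)}$ by a power of $n$ when $\alpha<(\sqrt7-1)/2\approx0.8229$. The difficult functions are staircases. Little is observed at the levels between two steps, and a change of copula at those levels alters the heights of the steps. The two bounds do not match, and the exact rate for $1/2<\alpha<(1+\sqrt{33})/8$ remains open.

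## 6. Proofs

### 6.1. Proof of Lemma 2.1

Every threshold in (2.1) that depends on $\theta$ concerns a variable with density bounded by $L$. Hence $F_j(z,\cdot)$ is Lipschitz, uniformly in $z$, which gives (i).

For (ii), write $A_K(\theta)(z)=\mathbb E\,g_z(\min_l(\theta_l+\varepsilon_l))$, where $g_z(y)=-(z-y\vee T_0)_+$ has derivative $\mathbf 1_{(T_0,z)}$. At a given $\theta$, almost surely there are no ties and $\theta_j+\varepsilon_j\notin\{T_0,z\}$ for $j\ge1$. Dominated convergence yields
$$\partial_{\theta_j}A_K(\theta)(z)=F_j(z,\theta)-F_j(T_0,\theta).$$
These derivatives are Lipschitz uniformly in $z$, and Taylor's formula gives (ii).

For (iii), let $j\ge1$ attain $\tau=\max_l|\theta'_l-\theta_l|$. Let $Y=\theta_j+\varepsilon_j$, and let $E$ be the event that $j$ realizes the minimum at $\theta$. If $\theta'_j-\theta_j=\tau$, the corresponding event at $\theta'$ is contained in $E$, so that
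$$F_j(z,\theta)-F_j(z,\theta')\ge\mathbb P(E,\ z-\tau<Y\le z).$$
If $\theta'_j-\theta_j=-\tau$, that event contains $E$, and
$$F_j(z,\theta')-F_j(z,\theta)\ge\mathbb P(E,\ z<Y\le z+\tau).$$
The hypothesis implies $\mathbb P(E,\ T_0<Y\le T)\ge c_0/4$. With $b=c_0/(16L)$, it follows that $\mathbb P(E,\ T_0+b<Y<T-b)\ge c_0/8$. Integrating in $z$, we obtain in both cases
$$\int_{T_0}^T|F_j(z,\theta')-F_j(z,\theta)|\,dz\ge(\tau\wedge b)\,c_0/8.\qquad\square$$

### 6.2. Proof of Lemma 2.2

Put $q=k+1$. Consider the distribution functions $G$ on $\mathbb R^q$ with marginal densities bounded by $L\vee1$, restricted to a fixed cube. Let $M\ge2$ and $N=M^q$. Divide each side of the cube into $M$ parts to get a coarse grid, and into $N$ parts to get a fine grid.

For $y$ in the fine grid, let $y^\circ$ be its rounding down to the coarse grid. Then $G(y)-G(y^\circ)$ is the probability of a set, and is at most $C/M$. Let $G_N$ be the empirical distribution function of $N$ draws from $G$. By Bernstein's inequality and a union bound, there is a realization such that, at all fine grid points,
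$$|G(y)-G(y^\circ)-G_N(y)+G_N(y^\circ)|\le\eta_N:=\frac{C\ln N}{\sqrt{MN}} .$$
Since $G$ is Lipschitz, it is determined uniformly within $C\eta_N$ by two lists. The first contains its values on the coarse grid, rounded to multiples of $1/N$. The second contains the cells of the fine grid, unbounded cells included, in which the $N$ draws lie. There are at most $\exp(CN\ln N)$ such pairs of lists. As $\eta_N\asymp N^{-(q+1)/(2q)}\ln N$, the entropy in supremum norm is $O(\eta^{-p})$ for any fixed $p\in(2q/(q+1),2)$.

By (2.1), this settles $F_1,\dots,F_k$. For $F_0$, let $F$ be the distribution function of $\varepsilon_0$. On an enlarged space, write $\varepsilon_0=F^{-1}(\xi)$ with $\xi$ uniform. Then $F_0(z,\theta)=G(F(z),\theta)$, where $G$ is the distribution function of $(\xi,\varepsilon_0-\varepsilon_1,\dots,\varepsilon_0-\varepsilon_k)$ and is of the preceding type. Monotone functions with values in $[0,1]$ have entropy $O(1/\eta)$ in $\mathbb L^2(\nu)$, see [19, Theorem 2.7.5]. Since $p>1$, the result follows. $\square$

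### 6.3. A key result

**Proposition 6.1.** *Let $r:[0,1]^d\to\Theta$ be $\Lambda$-Lipschitz, and let $f_0\le f\le f_1$. Let $K_1,K_2\in\mathcal K$, with $J_{K_1}(r(x))\succeq c_0/2$ for all $x$. Then, for every measurable $t:[0,1]^d\to\Theta$,*
$$\|t-r\|_\circ\le C\,\|P_{K_1}\circ r-P_{K_2}\circ t\| .$$

No regularity is asked of $t$, and no rank condition of $K_2$.

*Proof.* Write $P,A,J$ for $K_1$ and $P',A',J'$ for $K_2$. Let $E$ be the range of $r$, and define
$$\rho(\theta)=\min_{\theta'\in\Theta}|P(\theta)-P'(\theta')|,\qquad E_0=\{\theta\in E:\rho(\theta)\le\rho_0\},$$
where $\rho_0$ is a small constant. The function $\rho$ is $C$-Lipschitz. We shall match each $\theta\in E_0$ with a parameter $\Phi(\theta)$ of the second model, and show that $\Phi$ is almost a translation.

*Step 1: construction of $\Phi$.* Let $\theta\in E_0$, and let $\theta^\circ$ attain $\rho(\theta)$. By (2.2) and Lemma 2.1, there is a constant $s\in(0,1]$ such that, for $\rho_0$ small and $|\theta'-\theta^\circ|\le s$,
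$$J'(\theta')\succeq c_0/4,\qquad|A'(\theta')-A'(\theta^\circ)|\ge(c_0/8)|\theta'-\theta^\circ| .$$
Let $\Phi(\theta)$ minimize $|A'(\cdot)-A(\theta)|$ on this ball. Then
$$|A'(\Phi(\theta))-A'(\theta^\circ)|\le2|A'(\theta^\circ)-A(\theta)|\le C\rho(\theta),$$
so $|\Phi(\theta)-\theta^\circ|\le C\rho(\theta)$. For $\rho_0$ small, the minimizer is thus interior. Consequently
$$J'(\Phi(\theta))^*\big[A'(\Phi(\theta))-A(\theta)\big]=0,\qquad|P'(\Phi(\theta))-P(\theta)|\le C\rho(\theta).\tag{6.1}$$
Moreover, by Lemma 2.1(iii), every $\theta'$ within distance one of $\Theta$ satisfies
$$|\theta'-\Phi(\theta)|\le C|P'(\theta')-P'(\Phi(\theta))| .\tag{6.2}$$

*Step 2: increments of $\Phi$.* Let $\theta_1,\theta_2\in E_0$. Put
$$h=\theta_2-\theta_1,\qquad h'=\Phi(\theta_2)-\Phi(\theta_1),$$
$$\rho_i=\rho(\theta_i),\qquad J'_i=J'(\Phi(\theta_i)),\qquad u_i=A'(\Phi(\theta_i))-A(\theta_i).$$
We have $\rho_2\le\rho_1+C|h|$. By (6.1) and (6.2), $|h'|\le C(\rho_1+|h|)$. By (2.2) and (6.1), $|u_i|\le C\rho_i$ and $|J'_1-J(\theta_1)|_{\rm op}\le C\rho_1$. Lemma 2.1(ii) therefore gives
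$$u_2-u_1=J'_1(h'-h)+O(\rho_1|h|+|h|^2+|h'|^2).$$
On the other hand, the normal equations in (6.1) give
$$J_1'^*(u_2-u_1)=(J'_1-J'_2)^*u_2=O(\rho_2|h'|).$$
Since $J'_1\succeq c_0/4$, we obtain
$$|h'-h|\le C_2(\rho_1+|h|)(|h|+|h'|),$$
where $C_2$ does not depend on $\rho_0$. Take $\rho_0\le1/(4C_2)$. If $|h|\le1/(4C_2)$, the last inequality implies $|h'|\le3|h|$. Hence $\varphi(\theta)=\Phi(\theta)-\theta$ satisfies
$$|\varphi(\theta_2)-\varphi(\theta_1)|\le C\big(\rho(\theta_1)+|\theta_2-\theta_1|\big)\,|\theta_2-\theta_1| .\tag{6.3}$$
If $|h|>1/(4C_2)$, then (6.3) holds as well, because $\varphi$ is bounded.

*Step 3: extension and integration.* In particular $\varphi$ is bounded and $C$-Lipschitz on $E_0$. Extend it to $\mathbb R^k$, coordinate by coordinate, keeping these two properties. If $E_0$ is empty, take $\varphi=0$. If $\theta_1$ or $\theta_2$ lies in $E\setminus E_0$, then $\rho(\theta_1)+C|\theta_2-\theta_1|\ge\rho_0$. Thus (6.3) holds on all of $E$, with a larger constant.

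The Lipschitz function $\varphi\circ r$ consequently has a derivative bounded by $C\Lambda\rho(r(x))$ for almost every $x$. The Poincaré inequality on the cube reads $\operatorname{Var}g(X)\le f_1(\pi^2f_0)^{-1}\mathbb E|\nabla g(X)|^2$. It yields
$$\|\varphi\circ r\|_\circ\le C\|\rho\circ r\| .\tag{6.4}$$
Finally, let $e(x)=|P(r(x))-P'(t(x))|$, so that $\rho(r(x))\le e(x)$. We have
$$|t(x)-r(x)-\varphi(r(x))|\le Ce(x).$$
When $r(x)\in E_0$, this follows from (6.1) and (6.2). Otherwise $e(x)>\rho_0$, while the left side is bounded. Together with (6.4), this proves the proposition. $\square$

### 6.4. Comparison of norms

The following lemma belongs to a known family of results, see van de Geer [18]. We prove the form that we need.

**Lemma 6.1.** *Let $\mathcal G$ be a class of measurable functions with values in $[0,2]$. Suppose that its entropy in supremum norm is at most $C_0\eta^{-p}$ for $\eta\le1$, with $0<p<2$. There is $C=C(C_0,p)$ such that, for $x\ge0$, with probability at least $1-e^{-x}$,*
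$$\|g\|^2\le2\|g\|_n^2+C(1+x)/n\qquad\text{for all }g\in\mathcal G .$$

*Proof.* Write $\mathbb E_n$ for the empirical mean. As in [1], we start from $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$. Take $y=-\lambda u(X_i)$, where $u$ is a fixed bounded function and $\lambda>0$. Markov's inequality shows that, with probability at least $1-e^{-x}$,
$$(\mathbb E-\mathbb E_n)u\le\frac\lambda2(\mathbb E+\mathbb E_n)u^2+\frac{x}{n\lambda}.\tag{6.5}$$
For $s\ge0$, let $g_s$ approximate $g$ within $2^{-s}$ in a minimal net. Put $\psi_s=(g_s-2^{-s})_+$ and $\psi_{-1}=0$. Then $g-2^{1-s}\le\psi_s\le g$. The functions $u_s=\psi_s^2-\psi_{s-1}^2$ therefore satisfy
$$\sum_{s\ge0}u_s=g^2\ \text{ uniformly},\qquad u_s^2\le64\cdot4^{-s}g^2 .$$
As $g$ varies, $u_s$ takes at most $\exp(2C_02^{ps})$ values. Apply (6.5) to all of them, with $\lambda_s=c\,2^{(1+p/2)s}$ and $x_s=x+s+1+2C_02^{ps}$. Since $p<2$, we can choose $c$ so that $32\sum_s\lambda_s4^{-s}\le1/3$, and we have $\sum_sx_s/\lambda_s\le C(1+x)$. Summation over $s$ gives, with probability at least $1-e^{-x}$,
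$$\|g\|^2-\|g\|_n^2\le\tfrac13(\|g\|^2+\|g\|_n^2)+C(1+x)/n.\qquad\square$$

### 6.5. Proof of Theorem 4.1

Fix $t^*\in\mathcal T$. After translating $r$ by a vector of $[-2R,2R]^k$, and the errors by its opposite, we may assume that $\|t^*-r\|=\|t^*-r\|_\circ$. The function $r$ then takes its values in $\Theta$.

Choose a ball $\mathcal K_{\ell^*}$ containing $K$, of diameter at most $c_0/6$, with $\ell^*\le C$. By (2.2), every $K_1\in\mathcal K_{\ell^*}$ satisfies the hypothesis of Proposition 6.1. Put $\gamma^*=(t^*,\ell^*)$ and $b=C\|t^*-r\|_n$, with the constant of Lemma 2.1(i).

*The design.* For $t\in\mathcal T$, let
$$e(t)=\inf\big\{\|P_{K_1}\circ r-P_{K_2}\circ t\|_n:\ K_1\in\mathcal K_{\ell^*},\ K_2\in\mathcal K\big\}.$$
For $\gamma=(t,\ell)$, we have $e(t)\le\mathrm{sep}(\gamma^*,\gamma)+b$. By Lemma 2.2, the functions $|P_{K_1}\circ r-P_{K_2}\circ t|$ satisfy the hypothesis of Lemma 6.1, with constants independent of $t$. Combining that lemma with Proposition 6.1, we get, for each $t$ and with probability at least $1-e^{-x}$,
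$$n\|t-r\|_\circ^2\le C_1\big(ne(t)^2+1+x\big).$$
Set $a=1/(128C_1)$. We may suppose that $\Sigma<\infty$. Fix $y>0$, let $y'=1+y+\ln_+\Sigma$, and take
$$x=y+\ln_+\Sigma+\Delta(t)+an\|t-r\|_\circ^2 .$$
By a union bound, with probability at least $1-e^{-y}$, all $\gamma=(t,\ell)$ satisfy
$$n\|t-r\|_\circ^2\le4C_1\big(n\,\mathrm{sep}(\gamma^*,\gamma)^2+nb^2+\Delta(t)+y'\big).\tag{6.6}$$

*The tests.* Condition on a design for which (6.6) holds. The directions $e_{\gamma^*,\gamma}$ are then deterministic. Let
$$\xi(\gamma)=\langle W-P_K\circ r,\ e_{\gamma^*,\gamma}\rangle_n .$$
Since $|W_i|\le1$, Hoeffding's inequality bounds the conditional probability of $\{\xi(\gamma)>s\}$ by $e^{-ns^2/2}$. Take
$$s=\tfrac14\mathrm{sep}(\gamma^*,\gamma)+\mathrm{pen}(\gamma)+s_0,\qquad s_0=2\sqrt{b^2+y'/n}.$$
By (6.6),
$$\frac{ns^2}2\ge\frac{n\,\mathrm{sep}(\gamma^*,\gamma)^2}{32}+2\Delta(\gamma)+2nb^2+2y'\ge an\|t-r\|_\circ^2+\Delta(t)+\ell+y' .$$
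The sum of these probabilities over all $\gamma$ is thus at most $\Sigma e^{-y'}\le e^{-y}$.

*Conclusion.* The vector $P_K\circ r$ is within distance $b$ of $\mathcal C_{\gamma^*}$. Hence
$$\Gamma(\gamma^*,\gamma)\le\xi(\gamma)+b-\tfrac14\mathrm{sep}(\gamma^*,\gamma).$$
With probability at least $1-2e^{-y}$, we therefore have both (6.6) and
$$\mathrm{crit}(\gamma^*)\le b+s_0+2\,\mathrm{pen}(\gamma^*).$$
By (3.2) and the definition of $\hat\gamma$,
$$\tfrac12\mathrm{sep}(\gamma^*,\hat\gamma)+\mathrm{pen}(\hat\gamma)\le\mathrm{crit}(\hat\gamma)+\mathrm{crit}(\gamma^*)\le2\,\mathrm{crit}(\gamma^*)+n^{-1/2}.$$
Inserting this in (6.6), applied to $\hat\gamma$, gives
$$\|\hat r-r\|_\circ^2\le C\Big(b^2+\frac{\Delta(t^*)+y'}{n}\Big).$$
It remains to integrate over $y$, to use $\mathbb Eb^2=C\|t^*-r\|_\circ^2$, and to minimize over $t^*$. $\square$

### 6.6. Proofs of Theorem 4.2 and Proposition 4.1

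Fix $m$ and $q$. By comparison of volumes, at most $(2j+5)^{D_m}$ of the corresponding candidates satisfy $\|t-r\|_*\le j\eta$. Since $\|\cdot\|_\circ^2\ge f_0\|\cdot\|_*^2$ and $D_m\le q$, these candidates contribute to $\Sigma$ at most
$$e^{-\kappa q-x_m}\sum_{j\ge1}(2j+5)^qe^{-af_0q(j-1)^2}\le e^{-\kappa q-x_m}\beta^q,\qquad\beta=\sum_{j\ge1}(2j+5)e^{-af_0(j-1)^2}.$$
Thus $\Sigma\le1$ for $\kappa\ge\kappa_0=1+\ln\beta$.

Now let $q$ be the smallest integer not less than $D_m\vee n\inf_{s\in S_m}\|r-s\|_*^2$. Some point of the corresponding net is within $2\eta$ of $r$. It provides a candidate within $4\eta$ of $r$, with weight $\kappa q+x_m$. Theorem 4.1 then gives Theorem 4.2.

For Proposition 4.1, take the union of three families of models:

- tensor products of piecewise polynomials of any degree, on dyadic grids with one mesh for each direction;
- their additive counterparts;
- the affine functions of each subset of coordinates.

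The weights are $x_m=D_m+C(d)$ for the first two families, and $x_m=s\ln(ed/s)+s+1$ for subsets of size $s$. Fix a degree larger than all the smoothness indices, and use $M_i$ pieces in direction $i$. The squared approximation error is $O(\sum_iM_i^{-2\alpha_i})$, see [10] and [4, Section 2.4]. The dimension is of order $\prod_iM_i$ in case a) and $\sum_iM_i$ in case b). Optimization gives the stated rates. In case c) there is no approximation error.

For the lower bounds, let $X$ be uniform, let $Y_0=T$, and let the $\varepsilon_j$ be independent $\mathcal N(0,j^2)$. At $\theta=0$, the sub-densities on the window are the hazard rates of these laws, multiplied by a common positive function. The hazard rates are analytic and have different orders at $-\infty$, so they are linearly independent on the window. By continuity, $(\mathcal A_2)$ holds with a small $c_0$ for all $r$ that are uniformly small enough.

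The observations are functions of complete Gaussian regression data. The Kullback divergence between the laws associated with $r$ and $r'$ is thus at most $n\|r-r'\|^2/2$. Use disjoint smooth bumps of height $c\eta$ and widths $\eta^{1/\alpha_i}$, with $n\eta^{2+d/\bar\alpha}\asymp1$. Their signed sums belong to the Besov ball, and they are $\Lambda$-Lipschitz because $\alpha_i\ge1$. Assouad's lemma [17, Section 2.7] gives the lower bound $c\eta^2$ in case a). Functions of one coordinate give b), and two slopes at distance $cn^{-1/2}$ give c). $\square$

### 6.7. Proof of Proposition 5.1

Put $w=1/M$. The range of $r$ is an interval on which $H'\ge c_0$. Let
$$m_i=\mathbb E(U\mid X\in Q_i),\qquad 1/s_i=\mathbb E(V\mid X\in Q_i),$$
and define $u_i$ in the range of $r$ by $H(u_i)=m_i$. With $Q_{M+1}=\emptyset$, set
$$o_i^2=w^{-2}\iint_{(Q_i\cup Q_{i+1})^2}|r(x)-r(y)|^2dx\,dy .$$
By (5.1), $\sum_io_i^2\le Cw^{2\alpha-1}$. By (3.1), each of $|u_{i+1}-u_i|$, $|m_{i+1}-m_i|$, $|s_{i+1}-s_i|$ and $|s_i-1/H'(u_i)|$ is at most $Co_i$. Also $\int_{Q_i}|r-u_i|^2\le Cwo_i^2$. Hence
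$$u_{i+1}-u_i=s_i(m_{i+1}-m_i)+O(o_i^2).$$

Outside an event of probability at most $2Me^{-cnw}$, each half sample has at least $cnw$ points in every cell. That event contributes negligibly to the risk, since $|\tilde r|\le CnM$. On its complement, condition on the cells containing the $X_i$.

The variables $\xi_i=\hat m_i-m_i$ and $\hat s_i$ are then all independent. The $\xi_i$ are centered, with variance at most $C/(nw)$. The binomial formula gives
$$\mathbb E\hat s_i=s_i\big(1-(1-1/s_i)^{n_i+1}\big),\qquad\mathbb E\frac1{(N_i+1)\cdots(N_i+l)}\le\Big(\frac{s_i}{n_i+1}\Big)^l .$$
We also have
$$\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)} .$$
Therefore $\hat s_i$ has an exponentially small bias and variance at most $C/(nw)$. Summation by parts yields
$$\hat R_j-u_j=-(u_1+\hat s_1\xi_1)+\hat s_j\xi_j+\sum_{i<j}(\hat s_i-s_i)(m_{i+1}-m_i)-\sum_{i<j}(\hat s_{i+1}-\hat s_i)\xi_{i+1}+O(w^{2\alpha-1}).$$
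The first term does not depend on $j$. The variables $\hat s_j\xi_j$ are centered and uncorrelated, so they contribute $O(D/n)$ after projection. The two sums have second moments at most $C(nw)^{-1}\big(w^{2\alpha-1}+M/(nw)\big)$. The risk is thus bounded by
$$C\Big(D^{-2\alpha}+\frac Dn+w^{4\alpha-2}+\frac{w^{2\alpha-2}}n+\frac1{n^2w^3}\Big).$$
The fourth term is at most the geometric mean of the third and the fifth. The choice of $M$ and $D$ concludes the proof. $\square$

### 6.8. Proof of Theorem 5.1

Throughout, $X$ is uniform.

*Step 1: a family of copulas.* Let $\lambda$ be the logistic density, which satisfies $e^{-|s|}\le\lambda(z+s)/\lambda(z)\le e^{|s|}$. For $u\in[-2,2]$, put
$$p_0(z,u)=\frac{u+2}4\lambda(z),\qquad p_1(z,u)=\frac14\int_0^{2-u}\lambda(z+s)\,ds .$$
Note that $\partial_zp_1=-\partial_u(p_0+p_1)$. Let $a$ be a $C^1$ function, equal to one outside $(0,1)$, with $|a-1|$ and $|a'|$ bounded by a small numerical constant. Define
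$$\Phi(u)=\int_0^u\frac{dv}{a(v)},\qquad p_1^a=a(u)p_1,\qquad p_0^a=p_0+(1-a(u))p_1 .$$
The function $\partial_up_0^a$ lies between $\lambda(z)/8$ and $\lambda(z)/2$, and has integral one on $\mathbb R\times[-2,2]$. Let $(\varepsilon_0,\zeta)$ have this density, and put $\varepsilon_1=\varepsilon_0-\Phi(\zeta)$. This law satisfies $(\mathcal A_1)$ with $L=1$.

We claim that, when the regression function takes the value $\Phi(u)$, the sub-densities of $Z$ are $p_0^a(\cdot,u)$ and $p_1^a(\cdot,u)$. Censoring occurs exactly when $\zeta<u$, which gives the first one. The second one equals
$$\int_u^2(\partial_up_0^a)\big(z+\Phi(v)-\Phi(u),v\big)\,dv .$$
Since $a\Phi'=1$ and $\partial_zp_1=-\partial_u(p_0+p_1)$, the integrand is the derivative in $v$ of $-p_1^a(z+\Phi(v)-\Phi(u),v)$. As $p_1^a(\cdot,2)=0$, the claim follows.

For $u\in[0,1]$, the functions $p_0$ and $p_1$ are comparable to $\lambda$, and their derivatives in $u$ are $O(\lambda)$. In particular $(\mathcal A_2)$ holds.

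If $\alpha\le1/2$, take $r=\Phi\circ\mathbf 1_{(1/2,1]}$. The law of the data does not depend on $a$, whereas the jump $\Phi(1)$ does. This proves the first assertion.

*Step 2: two priors.* Let $1/2<\alpha<7/8$, and set
$$N=\Big\lceil n^{\frac{3(2\alpha-1)}{10\alpha-2}}\Big\rceil,\qquad g=\frac1N,\qquad v=\frac1{ng^2},\qquad\mu=g^{1/3},\qquad w=\mu v .$$
Then $w=o(v)$, $v=o(g)$ and $g\asymp w^{2\alpha-1}$. Let $\sigma(y)=(y_+\wedge1)^2$. Choose a smooth function $b$, with compact support in $(0,1)$, such that
$$\int b(u)\,du=1,\qquad\int b(\sigma(y))\,dy=0.\tag{6.7}$$
This is possible because $1$ and $u^{-1/2}$ are linearly independent. Let $\pi(\tau)=v^{-1}\pi_0(\tau/v)$, where $\pi_0$ is a Lipschitz density supported in $[1,2]$.

Declare each block $[ig,(i+1)g)$, $0\le i<N$, active with probability $1/2$, independently. Put $\tau_i=0$ for an inactive block, and draw $\tau_i$ from $\pi$, independently, for an active one. On block $i$, let
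$$u(x)=g\Big(i+\sigma\Big(\frac{x-ig-\tau_i}{w}\Big)\Big).$$
The regression function is $r=\Phi\circ u$. Under the first prior, $a=1$. Under the second one,
$$a(y)=1+c_2\,g\sum_{i\text{ active}}b(y/g-i),$$
with $c_2$ small enough for Step 1.

The function $u$ increases from $0$ to $1$, and its increments over a length $h$ are at most $C\min(gh/w,\ g+h)$. The left side of (5.1) is therefore at most $Ch\min(gh/w,\ g+h)\le Ch^{2\alpha}$. Both priors are thus supported by $\mathcal P_\alpha$.

Let $u_*$ be the staircase for which all $\tau_i=0$. Then $\|u-u_*\|^2\le3gv=o(g^2)$. Under the second prior, the law of large numbers gives $\Phi(y)=y-c_2gy/2+o_{\mathbb P}(g)$, uniformly on $[0,1]$. So, up to $o_{\mathbb P}(g)$ in $\mathbb L^2$, the regression function is $u_*(x)$ under the first prior and $u_*(x)-c_2gx/2$ under the second. These two functions are at distance $cg$ for $\|\cdot\|_\circ$. A lower bound $cg^2$ on the risk follows if the two mixtures have a Hellinger affinity bounded away from zero.

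*Step 3: the affinity.* We may replace the sample by one of Poisson size with mean $2n$, since the latter contains $n$ observations with probability tending to one. The blocks are then independent under both mixtures.

Consider one block, translated to start at $0$. Let $2np_*$ be the intensity of $(X,Z,\delta)$ when the block is inactive. It is the same under both priors, and it does not depend on $x$ for $x\ge w$. For an active block with position $\tau$, write the two intensities as
$$2np_*(1+h_\tau)\qquad\text{and}\qquad2np_*(1+h_\tau+s_\tau).$$
Then $|h_\tau|+|s_\tau|\le Cg$. The function $h_\tau$ vanishes for $x>3v$, and $s_\tau$ vanishes for $x\notin[\tau,\tau+w]$. More precisely,
$$s_\tau(x,z,\delta)=(2\delta-1)\,c_2\,g\,b\Big(\sigma\Big(\frac{x-\tau}w\Big)\Big)\frac{p_1(z,u(x))}{p_*(z,\delta)} .$$
This depends on $(x,\tau)$ only through $x-\tau$. The last ratio varies by $O(g)$ in $x$, so (6.7) gives
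$$\Big|\int s_\tau(x,z,\delta)\,dx\Big|\le Cg^2w .\tag{6.8}$$

Put $\langle h,h'\rangle=2n\int hh'p_*$. Let $\bar L_0$ and $\bar L_1$ be the likelihood ratios of the two active mixtures with respect to the inactive law. The exponential formula for Poisson processes gives
$$\mathbb E_*(\bar L_1-\bar L_0)^2=\iint e^{\langle h_\tau,h_{\tau'}\rangle}\,\Xi(\tau,\tau')\,\pi(\tau)\pi(\tau')\,d\tau\,d\tau',$$
where
$$\Xi=e^{\langle s_\tau,h_{\tau'}\rangle+\langle h_\tau,s_{\tau'}\rangle+\langle s_\tau,s_{\tau'}\rangle}-e^{\langle s_\tau,h_{\tau'}\rangle}-e^{\langle h_\tau,s_{\tau'}\rangle}+1 .$$
Here $\langle h_\tau,h_{\tau'}\rangle=O(ng^2v)=O(1)$, and every product involving $s_\tau$ or $s_{\tau'}$ is $O(ng^2w)=O(\mu)$.

If $|\tau-\tau'|>w$, then $\langle s_\tau,s_{\tau'}\rangle=0$, and $h_{\tau'}$ does not depend on $x$ on the support of $s_\tau$. By (6.8), $\langle s_\tau,h_{\tau'}\rangle=O(g\mu)$, and likewise with $\tau$ and $\tau'$ exchanged. Thus $\Xi=O(g^2\mu^2)$.

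The region $|\tau-\tau'|\le w$ has probability $O(\mu)$. On it,
$$\Xi=\langle s_\tau,s_{\tau'}\rangle+O(\mu^2),\qquad e^{\langle h_\tau,h_{\tau'}\rangle}\pi(\tau')=e^{\langle h_\tau,h_\tau\rangle}\pi(\tau)+O(\mu/v).$$
Moreover, (6.8) gives $\int\langle s_\tau,s_{\tau'}\rangle\,d\tau'=O(g\mu w)$. This region therefore contributes $O(\mu^3+g\mu^2)$. Altogether,
$$\mathbb E_*(\bar L_1-\bar L_0)^2\le C(\mu^3+g\mu^2)\le Cg .$$

The two laws of the block have densities $(1+\bar L_0)/2$ and $(1+\bar L_1)/2$ with respect to the inactive law. Both are at least $1/2$, so their squared Hellinger distance is at most $Cg$. The affinity of the products over the $N=1/g$ blocks is at least $(1-Cg)^{1/g}\ge c$. The minimax risk is therefore at least $cg^2\asymp n^{-3(2\alpha-1)/(5\alpha-1)}$. $\square$
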